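# A Randomized Almost-Linear Time Algorithm for the Lagrangian Relaxation of the Constrained Shortest Path Problem under Few Additive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed graph with $m$ links, each carrying a cost and $k$ delays that are non-negative integers of arbitrary size. The problem CSP($k$) asks for a cheapest $s$-$t$ path that meets a bound on each delay. Xiao, Thulasiraman and Xue solved its Lagrangian relaxation in roughly quadratic time for $k=1$, and gave a method with no time bound for larger $k$. We give a Las Vegas algorithm that solves the relaxation exactly, in both primal and dual form. For every fixed $k$ it is strongly polynomial and uses an expected $m(\log m)^{O(\log\log m)}$ arithmetic operations. The expected number of operations remains $m^{1+o(1)}$ as long as $k=o(\log m/\log\log m)$. The main tool is a parametric search for shortest paths in several parameters that does not simulate a parallel shortest path algorithm.

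## 1 Introduction

A route in a data network must often meet several additive quality of service bounds at the least possible cost. With $k$ bounds this is the Constrained Shortest Path problem CSP($k$). It is NP-hard already for $k=1$. Many exact and heuristic methods begin by solving its linear programming relaxation, or equivalently its Lagrangian dual. This paper is about the complexity of that step.

For one constraint, the dual was treated by Handler and Zang [11] and by Jüttner et al. [13], whose algorithm is known as LARAC. For several constraints, Beasley and Christofides [3] used subgradients, and Mehlhorn and Ziegelmann [18] used cutting planes. Bisection and general cutting plane methods have polynomial bounds, but their iteration counts grow with the bit length of the weights.

Xiao, Thulasiraman and Xue [21] applied Megiddo's parametric search [16] to Dijkstra's algorithm. For $k=1$ and a graph with $n$ nodes, they obtained the strongly polynomial bound $O((m+n\log n)^2)$. For general $k$ they proposed the coordinate ascent method GEN-LARAC and proved convergence properties, but no time bound.

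Better bounds follow by combining the parallel form of parametric search [17] with its extensions to several parameters [1, 7, 20]. A parallel shortest path algorithm with work $W$ and span $S$ then gives $\tilde O(WS^{k-1}+mS^k)$ operations for fixed $k$. The algorithm of Hair, Li, Li and Zhang [10], which builds on [14], yields $n^{1+o(1)}m^{2/3}$ for $k=1$. That of Lifshitz [15] yields $\tilde O(nm)$ for every fixed $k$. Recent strongly polynomial algorithms for general linear programming (see [22]) apply to all $k$, with exponents of high degree. We know of no published almost-linear bound that is independent of the weights.

We prove such a bound for every fixed $k$, and also for slowly growing $k$. We keep a region that contains the optimal multiplier, and shrink it until all distances from $s$ are affine on it. Affinity can be tested by running Dijkstra's algorithm at the vertices of the region. By sampling, we first arrange that in each of certain subgraphs almost every node has affine distances to and from all others. A shortest path problem on such a subgraph then reduces to one on a much smaller graph, whatever distances it inherits from outside. The smaller graph allows larger samples at the same cost. Sizes therefore fall doubly exponentially, and the recursion has depth $O(\log\log m)$.

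Several ingredients are borrowed. Lemma 1 is an $\varepsilon$-net argument [12], Lemma 2 is a variant of Meiser's point location [19], and Sect. 4 uses the dimension recursion of [1, 7, 20]. Solving only sampled subproblems that fail a cheap test follows Clarkson [6] and Chan [4]. Processing a few random sources in order to simplify most others is in the spirit of Fineman's betweenness reduction [8]. Strong components at length thresholds appear in Hagerup's hierarchy [9].

Section 2 states the results. Section 3 presents and analyzes the parametric search, and Sect. 4 applies it to the relaxation. We conclude in Sect. 5.

## 2 Problem Definition and Preliminaries

Let $G$ be a directed graph with $m\ge4$ links and no loops or isolated nodes. Let $s\ne t$ be nodes such that $t$ is reachable from $s$. Each link $e$ has a cost $c_e$ and delays $w_e^1,\dots,w_e^k$, all non-negative integers. For a path $p$ in the set $P_{st}$ of simple $s$-$t$ paths, $c(p)$ and $d_i(p)$ denote its total cost and $i$th delay. Given positive integers $r_1,\dots,r_k$, the relaxation is

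$$\text{RELAX-CSP}(k):\quad \min\Big\{\sum_p c(p)x_p\ :\ \sum_p x_p=1,\ \ \sum_p d_i(p)x_p\le r_i\ \ \forall i,\ \ x\ge0\Big\}.$$

Its dual, DUAL-RELAX-CSP($k$), is to maximize over $\Lambda=(\lambda_1,\dots,\lambda_k)\ge0$ the concave function

$$L(\Lambda)=\min_{p\in P_{st}}L_p(\Lambda),\qquad L_p(\Lambda)=c(p)+\sum_{i=1}^k\lambda_i(d_i(p)-r_i).$$

An *operation* is an arithmetic operation, a comparison, or the drawing of a uniformly random index. Logarithms are to base 2.

**Theorem 1.** *Let $k\ge1$ and $1/\log m\le\epsilon\le1$. There is a Las Vegas algorithm that decides whether RELAX-CSP($k$) is feasible. If it is, the algorithm returns a maximizer of $L$ and an optimal primal solution supported on at most $k+1$ paths. The expected number of operations is*

$$m^{1+\epsilon}\,(k\log m)^{O(k\log(2/\epsilon))},$$

*with an absolute constant in the exponent. For fixed $k$, all numbers computed have length polynomial in the input length.*

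**Corollary 1.** *The expected number of operations can be made $m(\log m)^{O(\log\log m)}$ for fixed $k$, and $m^{1+o(1)}$ for $k=o(\log m/\log\log m)$.*

*Proof.* For the first bound take $\epsilon=1/\log m$. For the second take $\epsilon=k\log\log m/\log m=o(1)$. Then $(k\log m)^k\le m^{2\epsilon}$, so the bound is $m^{1+O(\epsilon\log(2/\epsilon))}$. □

A *form* is an affine function on $\mathbb R^k$. The length of link $e$ is the form $\ell_e(\Lambda)=c_e+\sum_i\lambda_iw_e^i$. A *sign query* to a hidden point $z$ submits a form $h$ and receives the sign of $h(z)$, which may be zero. We derive Theorem 1 from the following result.

**Theorem 2.** *Let $k$ and $\epsilon$ be as above. Let $\Omega\subseteq\mathbb R^k_{\ge0}$ be a polytope given by $O(k)$ integer inequalities, and let $z\in\Omega$ be a fixed hidden point. A Las Vegas algorithm finds a polytope $R\subseteq\Omega$, with $z$ in its relative interior, on which the distance from $s$ to every reachable node is affine. In expectation it uses $(k\log m)^{O(\log(2/\epsilon))}$ sign queries and $m^{1+\epsilon}(k\log m)^{O(k\log(2/\epsilon))}$ operations.*

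We first bound the degrees. Replace each node by a directed path of zero-weight links, with one node for each incident link and with the incoming links attached first. Let the source be the first node of the path for $s$, and the target the last node of the path for $t$. This preserves the $s$-$t$ paths and their weights. The new graph, again called $G$, has $N=2m$ nodes and degree at most 3.

Fix an integer $M$ with $8N^{1+\epsilon}\le M\le16N^{1+\epsilon}$, and put

$$D=\log(2/\epsilon),\qquad \rho=C_0k\lceil\log(kN)\rceil ,$$

where $C_0$ is a sufficiently large absolute constant. Every collection of forms below has at most $(\rho N)^{c_0}$ members, for an absolute constant $c_0$ independent of $C_0$ (see Sect. 3.4). We use the fact that a linear program with $T$ constraints and $O(k)$ variables can be solved deterministically in $(2k)^{O(k)}T$ operations [5].

For a list $\mathcal F$ of forms, define

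$$\operatorname{cell}(\mathcal F)=\{x\in\Omega:\ \text{for all }h\in\mathcal F,\ \ h(x)=0\text{ or }\operatorname{sgn}h(x)=\operatorname{sgn}h(z)\}.$$

This is a polytope containing $z$. Simplices may have any dimension from $0$ to $k$.

**Lemma 1.** *Fix lists $\mathcal F_1,\dots,\mathcal F_J$ and draw $\rho^2$ indices independently and uniformly. With probability at least $1-e^{-\rho}$, every simplex contained in the cells of all sampled lists is contained in the cells of all but $J/4$ of the lists.*

*Proof.* Let the lists have $T$ forms in total. For $x\in\Omega$, the set $V(x)=\{i:x\notin\operatorname{cell}(\mathcal F_i)\}$ depends only on the signs of these forms at $x$. So there are at most $(2T+1)^k\le e^\rho$ such sets. The sample misses a given set of size above $J/(4(k+1))$ with probability at most $e^{-\rho^2/(4(k+1))}\le e^{-2\rho}$. If it misses none of these large sets, then each of the at most $k+1$ vertices of the simplex lies outside at most $J/(4(k+1))$ cells. The claim follows because cells are convex. □

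**Lemma 2.** *Given a list $\mathcal F$ of $T$ forms, a procedure LOCATE either aborts or finds their signs at $z$ and a simplex $\Delta\subseteq\operatorname{cell}(\mathcal F)$ with $z$ in its relative interior. It uses $\rho^{O(1)}$ sign queries and $(T+1)\rho^{O(k)}$ operations. It draws $\rho^{O(1)}$ samples as in Lemma 1, and aborts only if the conclusion of that lemma fails for one of them.*

*Proof.* See Appendix. □

We maintain a *region* $R$. Initially it is the simplex returned by LOCATE for the empty list. Each later call replaces $R$ by $R\cap\Delta$. Thus $R$ only shrinks, and $z$ always lies in its relative interior.

One call of LOCATE performs a whole batch of comparisons at $z$. Tournaments therefore find the minima at $z$ of many lists simultaneously with logarithmically many calls. A sorting network [2] sorts $T$ forms by their values at $z$ with $O(\log^2T)$ calls.

## 3 Parametric Search with Several Parameters

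### 3.1 Optimality Conditions

A *task* $(H,a)$ consists of a directed graph $H$, whose link lengths are forms non-negative on $\Omega$, and of forms $a_u$, called *labels*, on some of its nodes. A *route* to $v$ is a walk from a labelled node $u$ to $v$. Its form is $a_u$ plus the lengths of its links. Nodes without a route are ignored. For the other nodes, $f_v(x)$ is the least value at $x\in\Omega$ of a route to $v$. This is a concave function.

A *solution* gives, for every $v$, the form $g_v$ of a route that is shortest at $z$. Its *certificate* is the list of all forms $g_u+\ell_{uv}-g_v$ and $a_v-g_v$. The task is *stable* if every $f_v$ is affine on $R$. A stable task remains stable when $R$ shrinks.

**Lemma 3.** *(a) All certificates of a task have the same cell $K$. The task is stable iff $R\subseteq K$.*

*(b) Let $g$ be the form of a route to $v$ that is shortest at a relative interior point of $R$. Then $f_v$ is affine on $R$ iff $g=f_v$ at every vertex of $R$. In that case $g=f_v$ throughout $R$.*

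*Proof.* We begin with (b). If $f_v$ is affine on $R$, then $g-f_v$ is affine and non-negative there. It vanishes at a relative interior point, so it vanishes on $R$. Conversely, equality at the vertices gives $f_v\ge g$ on $R$ by concavity, and $f_v\le g$ always holds.

For (a), let $K$ be the set of $x\in\Omega$ such that every route shortest at $z$ is also shortest at $x$. The forms of a certificate are non-negative at $z$. For any route to $v$, its form minus $g_v$ is the sum of the certificate forms along it.

Let $x$ be in the cell of the certificate. All these sums are non-negative at $x$, and those that vanish at $z$ vanish at $x$. Hence $x\in K$.

Let $x\in K$. Then $g_v(x)=f_v(x)$ for all $v$, so all certificate forms are non-negative at $x$. One that vanishes at $z$ is the difference of two routes to the same node, both shortest at $z$. It therefore vanishes at $x$, and $x$ is in the cell.

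Finally, $R\subseteq K$ gives $f_v=g_v$ on $R$. The converse follows from (b) applied at $z$. □

To *inspect* a task, run Dijkstra's algorithm at every vertex of $R$ and at a relative interior point $\bar x$. We take $\bar x$ to be the average of a maximal affinely independent set of vertices. By Lemma 3(b), this finds the nodes whose $f_v$ is not affine on $R$, and gives $g_v$ for all other nodes. It uses no sign queries.

To *settle* a task is to shrink $R$ until the task is stable. Inspecting a stable task gives a solution. Conversely, once a solution is known, one call of LOCATE on its certificate settles the task.

Suppose $g_u$ is known for all nodes outside a set $Y$. The *residual task* on the induced graph $H[Y]$ labels each $v\in Y$ by the least, at $z$, of $a_v$ and the forms $g_u+\ell_{uv}$ with $u\notin Y$. Solving it completes the solution. To see this, split a shortest route at its last node outside $Y$.

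### 3.2 Prepared Graphs

We describe a recursive procedure SETTLE$(H,a)$ for a graph $H$ with $q\le N$ nodes. For $q\le1$ there is nothing to do. Otherwise put

$$\kappa=\lfloor(M/q)^{1/3}\rfloor\ge2,\qquad \beta=\frac{q}{2\kappa}.$$

These values are fixed throughout Sects. 3.2 and 3.3. All auxiliary graphs have at most $2\kappa q\le M$ nodes. Recursive calls have at most $2\beta=q/\kappa$ nodes, and by induction they settle their tasks unless they abort.

A *probe* of a graph $B$ is a task on $B$, or on its reverse, with a single labelled node, whose label is $0$. We call $B$ *prepared* if at most $\beta$ probes are unstable in each of the two directions. A prepared graph remains prepared. A graph is *small* if it has at most $\max(1,\beta)$ nodes. Small graphs are always prepared.

The next procedure settles any task on a prepared graph with just one recursive call.

**Algorithm 1** PASS$(B,a)$

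> **Step 1:** Inspect the task. Let $U$ be the set of nodes $v$ with $f_v$ not affine on $R$. If $|U|\le2\beta$, go to Step 4. Otherwise, abort if Steps 2 and 3 have already been executed $3\lceil\log M\rceil$ times.
>
> **Step 2:** Sample $\rho^2$ nodes of $U$. For each sampled $v$, run Dijkstra's algorithm backwards from $v$ at the current point $\bar x$. Let $b_{uv}$ be the form of the $u$-$v$ path found.
>
> **Step 3:** For each sampled $v$, find the first $u^*$ minimizing $a_u+b_{uv}$ at $z$, and put $\mathcal F_v=\{a_u+b_{uv}-a_{u^*}-b_{u^*v}\}_u$. Call LOCATE on the union of these lists, and go to Step 1.
>
> **Step 4:** Call SETTLE on the residual task on $B[U]$. Call LOCATE on the certificate of the resulting solution of $(B,a)$.

**Lemma 4.** *If PASS does not abort, it settles its task. If $B$ is prepared, Step 1 aborts only when the conclusion of Lemma 1 fails for a sample in Step 2.*

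*Proof.* The first claim follows from Step 4. For the second, consider one round, with ties in Dijkstra's algorithm broken by a fixed rule. The lists $\mathcal F_v$ for all $v\in U$ are determined before the sample is drawn, although we compute only the sampled ones. By Lemma 1, the new region lies in $\operatorname{cell}(\mathcal F_v)$ for all but $|U|/4$ nodes $v\in U$.

For all but $\beta$ nodes $v$, the reverse probe from $v$ is stable. For these nodes, Lemma 3(b) shows that $b_{uv}$ is the distance from $u$ to $v$ throughout $R$. Hence $f_v=\min_u(a_u+b_{uv})$ on $R$.

If $v$ has both properties, then $f_v=a_{u^*}+b_{u^*v}$ on the new region. The new set $U$ therefore has at most $|U|/4+\beta\le3|U|/4$ nodes. Initially $|U|\le M$, so the allowed number of rounds suffices. □

The second procedure prepares a whole family of graphs while settling very few probes.

**Algorithm 2** PREPARE$(\mathcal B)$

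> The input is a family of graphs with at most $2\kappa q$ nodes in total, and a method for settling their probes. Repeat the following $\lceil\log M\rceil$ times.
>
> **Step 1:** Make $\rho^2$ independent searches for an unstable probe. A search inspects uniformly random probes of the family until it meets an unstable one. If some search makes $8\kappa^2\rho$ unsuccessful trials, return.
>
> **Step 2:** Settle the $\rho^2$ probes found, one after another. Then call LOCATE on the union of their certificates.

A *random step* is either such a search or a sample to which Lemma 1 is applied. A search *fails* if it gives up while more than $\beta$ probes are unstable. A sample *fails* if the conclusion of Lemma 1 is false for it.

**Lemma 5.** *Given the past, each random step fails with probability at most $e^{-\rho}$. If none fails, PREPARE makes every graph of $\mathcal B$ prepared.*

*Proof.* The bound for samples is Lemma 1. The family has at most $4\kappa q\le M$ probes. If more than $\beta$ are unstable, a trial succeeds with probability above $1/(8\kappa^2)$. This gives the bound for searches. It also shows that an early return leaves all graphs prepared, unless a search has failed.

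Successful searches give independent uniform samples from the unstable probes. By Lemma 3(a), the cell of a probe does not depend on how the probe is later solved. Lemma 1 thus applies to these cells and to the last simplex of Step 2. By Lemma 3(a) again, each round divides the number of unstable probes by at least 4. After $\lceil\log M\rceil$ rounds none remains. □

### 3.3 SETTLE: A Recursive Sampling Method

A *chain* consists of disjoint graphs $B_1,\dots,B_J$ together with further links, each going from some $B_i$ to some $B_j$ with $j>i$.

**Lemma 6.** *Any task on a chain of prepared graphs with at most $2\kappa q$ nodes in total can be settled with $\rho^{O(1)}$ calls of PASS, PREPARE and LOCATE. If no random step fails, PASS is applied only to prepared graphs.*

*Proof.* For $j=0,\dots,\lceil\log J\rceil$, divide the chain into groups of $2^j$ consecutive members, where the last group may be shorter. A group includes all links between its members. The groups of level 0 are prepared.

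Suppose those of level $j-1$ are prepared. A group of level $j$ consists of at most two of them, and all links between the two go in one direction. To solve a task on the group or on its reverse, apply PASS to the upstream part and then to the residual task on the downstream part. With this method for settling probes, one call of PREPARE handles all groups of level $j$.

At the last level the whole chain is prepared, and we apply PASS to it. □

We next reduce general graphs to chains. Sort the link lengths of $H$, together with the zero form, by their values at $z$. In the rest of this subsection, numerical lengths are taken at $z$, and a *component* is a strongly connected component.

Build a tree of node sets, called *blocks*, with root $V(H)$. A block $B$ is a leaf if $H[B]$ is small. Otherwise, call a subset of $B$ *giant* if it has more than $|B|/2$ nodes, and distinguish two cases.

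1. If $H[B]$ has no giant component, the children of $B$ are its components.
2. Otherwise, let $\tau$ be a link form of least value at $z$ such that the links of $H[B]$ of length at most $\tau(z)$ form a giant component $C$. The children of $B$ are $B\setminus C$ and all components formed on $B$ by the links of length less than $\tau(z)$.

Children may overlap. Each has at most $|B|/2$ nodes, and their sizes sum to at most $3|B|/2$. A non-leaf block at depth $i$ has more than $\beta$ nodes, so $2^i<2\kappa$. The blocks at such a depth have total size at most $(3/2)^iq\le2\kappa q$. Reversing $H$ does not change the tree. We call a block prepared if its induced graph is prepared.

**Lemma 7.** *Suppose the children of $B$ are prepared. Any task on $H[B]$ or on its reverse can be settled with $\rho^{O(1)}$ calls of PASS, PREPARE and LOCATE. If no random step fails, PASS is applied only to prepared graphs.*

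*Proof.* By symmetry, consider a task $(H[B],a)$. In Case 1 the graph is a chain of the children, and Lemma 6 applies.

In Case 2 it suffices to find $g_v$ for $v\in C$. One PASS on the residual task on $H[B\setminus C]$ then completes the solution.

*Entering $C$.* Apply PASS to $H[B\setminus C]$ with the labels it inherits from $a$, obtaining forms $g'_u$. For $v\in C$, let $a'_v$ be the least at $z$ of $a_v$ and the forms $g'_u+\ell_{uv}$ with $u\notin C$. Put no labels $a'$ outside $C$.

Every route of $(H[B],a')$ has the form of a route of the original task to the same node. Splitting a shortest route at its first node in $C$ shows that the two tasks have the same distances at $z$ to the nodes of $C$.

If there are no labels $a'$, no node of $C$ has a route. Otherwise, let $a^*$ be the least label at $z$. If $\tau(z)=0$, extend $a^*$ along a search tree of zero-length links spanning $C$. This gives shortest routes to all of $C$. We may therefore assume $\tau(z)>0$.

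*Rounding.* Every node of $C$ has distance less than $a^*(z)+q\tau(z)$. Discard the links of length at least $q\tau(z)$ and the labels of value at least $a^*(z)+q\tau(z)$. Distances to $C$ at $z$ are unchanged. Put $\delta=\tau(z)/(2q^2)$, and for the remaining links and labels compute

$$\tilde\ell_e=\lfloor\ell_e(z)/\delta\rfloor,\qquad \tilde a_v=\lfloor(a'_v(z)-a^*(z))/\delta\rfloor .$$

These integers lie in $[0,2q^3)$. Simultaneous binary searches find them with $O(\log q)$ calls of LOCATE, using forms such as $2q^2\ell_e-i\tau$.

Let $\tilde f_v$ be the distances for these integer data. Let $a^*(z)+\delta\varphi_v$ be the true distances at $z$ after the discarding. A simple route has at most $q$ terms, so

$$\tilde f_v\le\varphi_v\le\tilde f_v+q .$$

*Keep* a remaining link $(u,v)$ if $u$ still has a route and $\tilde f_u+\tilde\ell_{uv}\le\tilde f_v+q$. Every link on a shortest route is kept, since for such a link

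$$\tilde f_u+\tilde\ell_{uv}\le\varphi_u+\ell_{uv}(z)/\delta=\varphi_v\le\tilde f_v+q.$$

Summing the defining inequality around a simple cycle of kept links bounds its rounded length by $q^2$. Its true length is thus less than $(q^2+q)\delta\le\tau(z)$. Call the components formed on $B$ by the kept links *pieces*. Each piece is then contained in a child of $B$.

*Forming a chain.* List the pieces in topological order. Represent a small piece $X$ by $H[X]$. Represent any other piece $X$ by a fresh copy of $H[Y]$, where $Y$ is a child containing $X$. All these graphs are prepared.

The copy of $v\in X$ in the graph representing $X$ is the *principal* copy of $v$. For every kept link between different pieces, add the corresponding link between principal copies. Place the labels $a'$ on the principal copies.

The result is a chain. At most $q/\beta=2\kappa$ pieces are not small, so the chain has at most $q+2\kappa\cdot q/2\le2\kappa q$ nodes. Its maximum degree is at most twice that of $H$.

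Every route in the chain projects to a route of $(H[B],a')$ with the same form. Conversely, a shortest route to $v\in C$ uses only kept links, so it lifts to a route through principal copies. Applying Lemma 6 to the chain therefore gives $g_v$ for all $v\in C$. □

**Algorithm 3** SETTLE$(H,a)$

> **Step 1:** If $H$ has at most one node, return. Otherwise, sort the link lengths at $z$ and build the tree of blocks.
>
> **Step 2:** For each depth, from the largest down to zero, call PREPARE on the non-leaf blocks of that depth. Settle their probes by Lemma 7.
>
> **Step 3:** Call PASS$(H,a)$.

### 3.4 Analysis of the Algorithm

*Proof of Theorem 2.* Run SETTLE on $G$ with the single label $a_s=0$. If any procedure aborts, restart from the beginning.

*Correctness.* The solutions computed in Lemmas 4, 6 and 7 are correct whether or not the graphs involved are prepared. Preparedness serves only to prevent aborts. So a run that does not abort is correct. If no random step fails, Lemmas 5–7 show that PASS is applied only to prepared graphs. By Lemmas 2 and 4, the run then does not abort.

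*Depth.* Since $\lfloor y\rfloor\ge\sqrt y$ for $y\ge2$, we have $\kappa\ge(M/q)^{1/6}$. A recursive call on $q'\ge1$ nodes thus satisfies $M/q'\ge(M/q)^{7/6}$. A nonempty call at depth $i$ therefore has $(M/N)^{(7/6)^i}\le M$. This gives

$$(7/6)^i\le1+\frac{\log N}{\log(M/N)}\le1+\frac1\epsilon ,$$

so the depth is $O(D)$.

Degrees at most double from one depth to the next, so they stay below $2^{O(D)}=(\log N)^{O(1)}$. All graphs have at most $M=O(N^2)$ nodes. This justifies the bound $(\rho N)^{c_0}$ on collections of forms.

*Queries.* Apart from its recursive calls, one call of SETTLE makes $\rho^{O(1)}$ calls of PASS, PREPARE and LOCATE. Each PASS makes one recursive call. An entire run therefore has at most $Q=\rho^{O(D)}$ calls of all kinds, sign queries and random steps.

Since $D\le\log\rho$, the probability that some random step fails is at most $\rho^{O(\log\rho)}e^{-\rho}$. This is at most $1/2$ when $C_0$ is large. The expected number of runs is thus at most 2.

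*Operations.* The region is the intersection of at most $Q$ simplices, so it is defined by $O(kQ)$ inequalities. Trying all $k$-subsets lists its vertices in $\rho^{O(kD)}$ operations. Inspecting a task thus costs $\rho^{O(kD)}$ operations per node.

One round of PREPARE makes at most $8\kappa^2\rho^3$ trials, each on at most $2\kappa q$ nodes. Their total size is at most $16\kappa^3q\rho^3\le16M\rho^3$. Every other step costs at most $M\rho^{O(kD)}$ operations. This includes building the tree, where $\tau$ is found by binary search in the sorted order.

A run therefore takes $M\rho^{O(kD)}$ operations. Since $\rho=(k\log m)^{O(1)}$, the theorem follows. □

## 4 Computation of the Maximizing Multiplier

For a nonempty set $\mathcal S\subseteq P_{st}$, put $L_{\mathcal S}=\min_{p\in\mathcal S}L_p$ and

$$\Psi_{\mathcal S}(x)=(L_{\mathcal S}(x),x_1,\dots,x_k).$$

Write $\Psi$ for $\Psi_{P_{st}}$. We compare these vectors lexicographically, so maximizers are unique. Concavity gives

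$$\Psi_{\mathcal S}(y)>\Psi_{\mathcal S}(x)\ \Longrightarrow\ \Psi_{\mathcal S}(x')>\Psi_{\mathcal S}(x)\quad\text{for all }x'\text{ on the segment }(x,y]. \tag{1}$$

Let $\mu_0=\sum_ec_e+\sum_i(r_i+\sum_ew_e^i)$, which bounds the coefficients of every $L_p$ in absolute value. Put $\Gamma_0=(k+1)!\,\mu_0^{k+1}$. If RELAX-CSP($k$) is feasible, its dual has an optimal vertex. By Cramer's rule, that vertex lies in $[0,\Gamma_0]^k$. We search the slightly larger box $\Omega_0=[0,\Gamma_0+1]^k$.

Let $A$ be an affine subspace given by at most $k$ integer equations, and put $\Omega=A\cap\Omega_0$. Let $\mu\ge\Gamma_0+1$ bound the coefficients of these equations in absolute value, and put $\Gamma=(k+1)!\,\mu^{k+1}$.

If $\Omega\ne\emptyset$, the maximizer $y$ of $\Psi_{\mathcal S}$ on $\Omega$ is the projection of a vertex of $\{(x,\omega):x\in\Omega,\ \omega\le L_{\mathcal S}(x)\}$. Its coordinates have a common denominator at most $\Gamma$. Hence every form $h$ with integer coefficients satisfies

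$$h(y)=0\quad\text{or}\quad|h(y)|\ge1/\Gamma. \tag{2}$$

If $h$ is not constant on $A$, define the three *slices*

$$A_i=\{x\in A:\Gamma h(x)=i\},\qquad i=-1,0,1.$$

**Lemma 8.** *For any such $A$, we can find the maximizer $z$ of $\Psi$ on $\Omega$, or report $\Omega=\emptyset$, in an expected $M\rho^{O(kD)}$ operations.*

*Proof.* Test emptiness by linear programming. The case $\dim A=0$ is immediate. Otherwise, apply Theorem 2 with hidden point $z$.

On the resulting region, $\Psi$ is affine and injective. It attains its lexicographic maximum at the relative interior point $z$. Hence the region is $\{z\}$.

It remains to answer a sign query for a form $h$. Clear its denominators. If $h$ is constant on $A$, the answer is immediate. Otherwise, solve the three slices recursively, and evaluate $\Psi$ at their optima by Dijkstra's algorithm.

If all three slices miss $\Omega_0$, then $h$ has constant sign on $\Omega$, and we evaluate it at any point of $\Omega$. Otherwise, return the index $i$ of the slice with the best optimum.

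This answer is correct. If $h(z)=0$, then slice 0 contains $z$ and is best. If $h(z)>0$, then $\Gamma h(z)\ge1$ by (2). The segment from any point $x\in\Omega$ of slice $0$ or $-1$ to $z$ meets slice 1, and by (1) it does so at a point better than $x$. The case $h(z)<0$ is symmetric.

The answers do not depend on the random choices of the recursive calls. The expected cost $T_j$ in dimension $j$ thus satisfies

$$T_j\le\rho^{O(D)}T_{j-1}+M\rho^{O(kD)},\qquad T_0\le M\rho^{O(k)}.$$

This gives $T_k=M\rho^{O(kD)}$. □

**Lemma 9.** *If $\Omega\neq\emptyset$, then $O(3^k)$ applications of Lemma 8 yield a set $\mathcal S(A)$ of at most $3^{\dim A}$ paths such that $\max_\Omega\Psi_{\mathcal S}=\max_\Omega\Psi$ for every $\mathcal S\supseteq\mathcal S(A)$.*

*Proof.* Compute $z$. If $\dim A=0$, take a path that is shortest at $z$. Otherwise, choose a coordinate $x_j$ that is not constant on $A$, and let $h$ be a nonzero multiple of $x_j-z_j$ with integer coefficients. Let $\mathcal S(A)$ be the union of the sets $\mathcal S(A_i)$ over the slices that meet $\Omega_0$.

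Let $y$ maximize $\Psi_{\mathcal S}$ on $\Omega$, and suppose $h(y)\ne0$. By (2), the segment $(z,y]$ meets slice $1$ or $-1$ at some point $x$. By (1),

$$\Psi_{\mathcal S}(x)>\Psi_{\mathcal S}(z)\ge\Psi(z).$$

But induction on that slice gives $\Psi_{\mathcal S}(x)\le\Psi(z)$, a contradiction. So $y$ lies in slice 0, which also contains $z$. Induction on slice 0 proves the claim. □

*Proof of Theorem 1.* Apply Lemmas 8 and 9 with $A=\mathbb R^k$, obtaining $z$ and $\mathcal S=\mathcal S(A)$. Restrict RELAX-CSP($k$) to the paths of $\mathcal S$. If the full problem is infeasible, so is the restricted one.

Suppose the full problem is feasible. Then $L$ has a maximizer $\Lambda^*\in[0,\Gamma_0]^k$, so $z$ also maximizes $L$. Moreover,

$$L_{\mathcal S}(\Lambda^*)\ge L(\Lambda^*)=\max_{\Omega_0}L_{\mathcal S}.$$

Thus $\Lambda^*$ is a local maximizer of $L_{\mathcal S}$ on the non-negative orthant, and by concavity a global one. By duality, the restricted problem is feasible and has the same optimum as the full problem.

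The restricted dual has $k+1$ variables and at most $3^k+k$ constraints. Solving it decides feasibility. In the feasible case, delete paths one at a time whenever this leaves the optimum unchanged. At most $k+1$ paths remain, because a basic primal solution uses no more. Enumerating the bases of the remaining primal program gives an optimal solution. These steps take $(2k)^{O(k)}$ operations, so the total is $M\rho^{O(kD)}$.

Finally, fix $k$ and consider the lengths of the numbers. Each recursive call of SETTLE adds to a label the forms of $O(1)$ simple paths and links. So every form passed to LOCATE is an integer combination of link forms with polynomially bounded coefficients.

The Appendix shows that queries and simplex vertices are computed from a bounded number of these forms and of the forms defining $\Omega$, by a bounded number of arithmetic operations. They are never computed from the coordinates of $R$, so lengths do not accumulate as $R$ shrinks. The vertices of $R$ and the point $\bar x$ are obtained from the simplices in the same bounded way, and we clear denominators before running Dijkstra's algorithm.

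If the numbers describing the graph and $A$ have $b$ bits, those describing a slice therefore have $O(b+\log m)$ bits. There are only $k$ levels of slices, so all lengths are polynomial. □

## 5 Summary and Conclusion

The relaxation of CSP($k$) can be solved exactly in an almost-linear expected number of operations, independent of the size of the weights, for every fixed $k$ and for $k=o(\log m/\log\log m)$. This improves the quadratic bound of [21] for one constraint and extends it to the multi-constraint problem addressed by GEN-LARAC. Theorem 2 is not tied to the Lagrangian objective, since it applies to any fixed parameter vector for which sign queries can be answered.

The algorithm is randomized and requires non-negative weights. Its constants are large, and we have not implemented it. We do not know whether the overhead $(\log m)^{O(\log\log m)}$ can be made polylogarithmic, or whether an almost-linear bound can have polynomial dependence on $k$.

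## Appendix: Proof of Lemma 2

We first construct the simplex using $\rho^{O(1)}$ batches of sign queries, each of size $O(T+k)$. We then show how to answer a batch with few queries.

*Constructing the simplex.* Add to $\mathcal F$ the constant form 1 and the forms defining $\Omega$. Find all signs at $z$ in one batch, and negate the forms that are negative. Write $\hat x=(1,x)$, and regard each form as a linear function on $\mathbb R^{k+1}$.

Starting from $\zeta_0=\hat z$, we construct vectors $\zeta_i$ at which all forms of $\mathcal F$ are non-negative. Each $\zeta_i$ is a known linear function of $\hat z$, so linear comparisons at $\zeta_i$ are sign queries at $z$. One batch finds the set $Z_i$ of forms that vanish at $\zeta_i$.

Since $\Omega$ is nonempty and bounded, either $\zeta_i=0$ or its first coordinate is positive. In the first case we stop. In the second case, the polytope

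$$\{x:\ h(x)\ge0\ \ \forall h\in\mathcal F,\quad h(x)=0\ \ \forall h\in Z_i\}$$

is nonempty. Find a vertex $y_i$ of it by linear programming. By a tournament, find a form $h_i$ attaining

$$\theta_i=\min\{h(\zeta_i)/h(y_i):\ h\in\mathcal F,\ h(y_i)>0\}.$$

The constant form takes part in this minimum and no form of $Z_i$ does, so $0<\theta_i<\infty$. Put $\zeta_{i+1}=\zeta_i-\theta_i\hat y_i$. All forms remain non-negative, and $Z_{i+1}\supseteq Z_i\cup\{h_i\}$.

We have $h_i(y_i)>0$ and $h_i(y_j)=0$ for $j>i$. So the vectors $\hat y_i$ are linearly independent, and the process stops after at most $k+1$ steps. At that point $\hat z=\sum_i\theta_i\hat y_i$ with all $\theta_i>0$. The $y_i$ therefore span a simplex with $z$ in its relative interior. Since $Z_i\supseteq Z_0$, this simplex lies in $\operatorname{cell}(\mathcal F)$.

Each $y_i$ is the solution of $k$ equations from $\mathcal F$. Each query is computed from at most two further forms of $\mathcal F$ and the at most $k+1$ pairs $(h_i,y_i)$.

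*Answering a batch.* Sample $\rho^2$ of the forms whose sign is still unknown. Apply the construction above to the sample, asking each of its $\rho^{O(1)}$ queries directly. Let $\Delta'$ be the resulting simplex.

Since $z$ is in the relative interior of $\Delta'$, we can read off the sign at $z$ of every form that does not take both a positive and a negative value at the vertices of $\Delta'$. This includes every form $h$ with $\Delta'\subseteq\operatorname{cell}(\{h\})$. By Lemma 1, applied to one-element lists, at most a quarter of the unknown signs remain unknown.

Repeat this $O(\log(T+k))$ times, and abort if any sign is still unknown. The bounds of Lemma 2 follow. □
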